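# KEEP SAMPLING WHILE z > 1: THE EXACT PRICE OF ADAPTATION IN SEQUENTIAL DETECTION OF RARE AND WEAK GAUSSIAN SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many observations an anytime-valid test needs to detect rare and weak signals when it also decides how long to sample each hypothesis. Observations are independent and Gaussian with unit variance. A fraction $\epsilon$ of the hypotheses have mean $\mu\in(0,1]$, and the rest have mean zero. At a fixed level $\alpha$, as $\Delta=\epsilon\mu^2\to0$, the minimax expected number of observations over all pairs $(\epsilon,\mu)$ with this value of $\Delta$ is

$$(1-\alpha+o(1))\,\frac{\log(1/\Delta)}{\sqrt{2\pi e}\;\Delta}.$$

When $\mu$ is known, order $1/\Delta$ suffices. The extra cost comes from a sharp non-asymptotic inequality: the efficiency of a sampling rule, integrated over $\log\mu$, is at most $\sqrt{2\pi e}$. When the effects tend to zero, a procedure that knows none of the parameters achieves the displayed cost up to the factor $1-\alpha$. It samples each hypothesis while its z-score exceeds one, up to a cap, and then replicates the survivors. Tests that fix each sample size beforehand need at least order $\log^2(1/\Delta)/\Delta$ observations in the worst case.

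## 1 INTRODUCTION

Tests for rare and weak signals usually start from a list of p-values. In a screening study, however, each p-value is computed from observations that have to be paid for. Small samples miss weak signals, and large samples leave too little budget to reach rare ones. The right compromise depends on a sparsity and a strength that the analyst does not know.

The e-HC procedure [1] addresses unknown sparsity and strength in a stream of z-tests, the $i$-th of which uses $n_i$ observations. It takes the $n_i$ as given and learns which p-value threshold to use. Its stated aim is to minimize the expected stopping time subject to anytime-valid error control. We solve this minimization problem, in the asymptotic minimax sense, when time is counted in observations and the test chooses the $n_i$.

Suppose that a fraction $\epsilon$ of the hypotheses carry an effect $\mu\le1$, and put $\Delta=\epsilon\mu^2$. If $\mu$ is known, running a sequential likelihood ratio test (SLRT) on one hypothesis after another finds a signal in order $1/\Delta$ observations. We prove that not knowing $\mu$ costs a factor of order $\log(1/\Delta)$ as $\Delta\to0$, and we find the exact constant. For effects tending to zero, there is no threshold to learn: one should continue with a hypothesis while its p-value is below $1-\Phi(1)\approx0.159$.

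Section 2 defines the problem and Section 3 reviews earlier work. Section 4 constructs the procedure and proves its validity. Section 5 states the upper and lower bounds. Section 6 compares other designs, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 PROBLEM FORMULATION

Hypothesis $i=1,2,\dots$ has an effect $\theta_i\ge0$. Given the effects, the observations $X_{i,1},X_{i,2},\ldots\sim N(\theta_i,1)$ are all independent. After $n$ observations, hypothesis $i$ has z-score $Z_{i,n}=n^{-1/2}\sum_{j\le n}X_{i,j}$ and p-value $1-\Phi(Z_{i,n})$. We write $\varphi$ for the standard normal density and

$$c_*=1/\varphi(1)=\sqrt{2\pi e}\approx4.13 .$$

**Hypotheses.** Under $H_0$, every $\theta_i$ is zero. Under $H_1$, the effects are drawn independently from a law $G$ on $[0,\infty)$, whose *energy* is

$$\Delta(G)=\int(\mu\wedge1)^2\,G(d\mu).$$

The sparse Gaussian mixture $G=(1-\epsilon)\delta_0+\epsilon\delta_\mu$ with $\mu\le1$ has energy $\Delta=\epsilon\mu^2$. We denote this alternative by $\mathbb P_{\Delta,\mu}$.

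**Procedures.** At each step a procedure selects a hypothesis and receives its next observation. The choice may depend on all past data and on external randomness, and it may return to earlier hypotheses. The procedure rejects $H_0$ at a stopping time $T$, which counts observations.

**Objective.** A procedure has level $\alpha$ if $\mathbb P_0(T<\infty)\le\alpha$. Among such procedures we minimize the worst-case value of $\mathbb E_G[T]$ at a given energy. The level $\alpha\in(0,1)$ is fixed in all limits.

## 3 RELATED WORK

**Higher Criticism.** Ingster [2] and Donoho and Jin [3] found the detection boundary for sparse Gaussian mixtures, and Higher Criticism attains it adaptively [3]. The e-HC procedure [1] is an anytime-valid version built from threshold martingales. None of these tests chooses the sample sizes.

**Sequential search and adaptive sensing.** When both distributions are known, repeated use of Wald's test [4] is optimal or order-optimal for finding a rare non-null population [5; 6; 7]. Discarding unpromising coordinates is also the idea behind distilled sensing [8], and Castro [9] gives lower bounds for such designs. Schmit, Shah and Johari [10] minimize the time to a discovery under a known prior. Recent work on finitely many streams treats global testing [11] and adaptive sampling with false discovery rate control [12].

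The closest work is that of Jamieson, Haas and Recht [13] on finding a biased coin. With frequency $\epsilon$ and bias $\mu$ both unknown, their algorithm uses order $\Delta^{-1}\log(1/\Delta)\log\log(1/\Delta)$ flips at fixed confidence. Their lower bound for general adaptive strategies has order $1/\Delta$.

**Square-root boundaries.** Exit times from square-root regions, and the special role of the level one, go back to Breiman [14] and Shepp [15]. Greenwood and Perkins [16] proved conditioned limit theorems for random walks in such regions. Lemma 9 below is a result of that kind, for which we give a direct proof. Self-similar solutions of the heat equation were used to prove sharp martingale inequalities by Davis [17], and Lemma 8 follows that method. The idea that a sequential test must share a finite resource among scales appears in Farrell's iterated-logarithm bound [18]. There the resource is the error probability, and here it is the sampling budget.

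**Our contributions.**

1. We prove that the area under the efficiency curve of a Gaussian sampling rule is at most $\sqrt{2\pi e}$, and that this constant is sharp.
2. We obtain the exact asymptotic minimax detection time for effects bounded by one. The lower bound covers all sequential designs.
3. We give a procedure that uses no parameter of the alternative and, for effects tending to zero, attains the constant up to the factor $1-\alpha$.
4. We show that the factor $\log(1/\Delta)$ in [13] is necessary, and that prescribed sample sizes cost at least one more logarithmic factor in the worst case.

## 4 ADAPTIVE DESIGN CONSTRUCTION

### 4.1 A PER-HYPOTHESIS SAMPLING RULE

Consider one hypothesis with effect $\mu$. Write $P_\mu$ for the law of its observations, $S_n$ for their partial sums, and $Z_n=S_n/\sqrt n$. We drop the hypothesis at time

$$\sigma=\inf\{n\ge1:Z_n\le1\}.$$

**Why the threshold is one.** The null martingale $S_n^2-n$ vanishes on this boundary, which makes the null survival probability decay like $1/n$. Every doubling of the sample size therefore receives the same share of the budget. Lemma 10 shows that, for a single constant $\kappa>0$,

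$$P_0(\sigma>n)\sim\frac{\kappa}{c_*\,n}\quad(n\to\infty),\qquad P_\mu(\sigma=\infty)\sim\kappa\mu^2\quad(\mu\to0).$$

One must examine about $1/(\kappa\Delta)$ hypotheses to retain a signal, at an average cost of about $\kappa\log(1/\Delta)/c_*$ each. The constant $\kappa$ cancels in the product.

### 4.2 AGGREGATION ACROSS HYPOTHESES

A cap on the sample size keeps the mean cost finite, and a replication sample controls the error. Set

$$m_i=\big\lceil i\sqrt{\log(i+2)}\,\big\rceil,\qquad q_i=P_0(\sigma>m_i),\qquad w_i=\frac1{\log_2(i+1)}-\frac1{\log_2(i+2)} .$$

The weights $w_i$ sum to one. The $q_i$ are universal constants, computable by a one-dimensional recursion.

---

**Algorithm 1** Screen and replicate

**Require:** level $\alpha$

For $i=1,2,\dots$:

1. Sample hypothesis $i$ until $Z_{i,n}\le1$ or $n=m_i$.
2. If $Z_{i,n}\le1$, move to the next hypothesis.
3. Otherwise draw $m_i$ fresh observations from hypothesis $i$, and compute the p-value $p_i'$ of these observations alone.
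4. If $p_i'\le\alpha w_i/q_i$, **reject** $H_0$, report $i$ and stop.

---

**Theorem 1** (Anytime validity). *For any values of the effects, the probability that Algorithm 1 ever reports a hypothesis with $\theta_i=0$ is at most $\alpha$. In particular, it has level $\alpha$.*

*Proof.* A null hypothesis $i$ that is examined survives screening with probability $q_i$. Its replication p-value is uniform and independent of the screening. It is therefore reported with probability at most $\alpha w_i$. Sum over $i$. $\square$

## 5 POWER UNDER THE ALTERNATIVE

**Detection time.** As in [1], sparsity and strength may change along the stream.

**Theorem 2** (Upper bound). *Let the $\theta_i$ be independent with laws $G_i$ on $[0,\infty)$, all of energy $\Delta$. As $\Delta\to0$, Algorithm 1 satisfies $\mathbb E[T]=O(\Delta^{-1}\log(1/\Delta))$, uniformly in the $G_i$. If in addition all $G_i$ are supported on $[0,b]$ with $b\to0$, then*

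$$\mathbb E[T]\le(1+o(1))\frac{\log(1/\Delta)}{c_*\Delta},\qquad \limsup\,\mathbb P\Big(T>x\,\frac{\log(1/\Delta)}{\Delta}\Big)\le e^{-c_*x}\quad\text{for every }x>0 .$$

**Efficiency of a sampling rule.** Let $\tau\ge1$ be any, possibly randomized, stopping time at which a single hypothesis is dropped, with $E_0[\tau]<\infty$. Define

$$\operatorname{eff}_\tau(\mu)=\frac{P_\mu(\tau=\infty)}{\tfrac12\mu^2E_0[\tau]}.$$

Wald's identity and Jensen's inequality give $P_\mu(\tau<\infty)\ge\exp(-\mu^2E_0[\tau]/2)$, so the efficiency is at most one. It cannot be close to one over many scales.

**Theorem 3** (Area inequality). *Every such rule satisfies*

$$\int_0^\infty\operatorname{eff}_\tau(\mu)\,\frac{d\mu}{\mu}\le\sqrt{2\pi e},$$

*and no smaller constant is valid.*

**Lower bound for all procedures.** A general procedure can interleave hypotheses, pool their evidence, and learn $\mu$ as it goes. The same constraint still applies.

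**Theorem 4** (Lower bound). *Let $b\in(0,1]$ and $\Delta$ vary so that $\ell=\log(b^2/\Delta)\to\infty$. Let $\nu$ be the log-uniform law on $[\sqrt{\ell\Delta},b]$. For any level-$\alpha$ procedures, which may depend on $\Delta$ and $b$, and every $x>0$,*

$$\liminf\int\log\mathbb P_{\Delta,\mu}\big(T>x\ell/\Delta\big)\,\nu(d\mu)\ \ge\ \log(1-\alpha)-c_*x .$$

*Consequently $\int\mathbb E_{\Delta,\mu}[T]\,\nu(d\mu)\ge(1-\alpha-o(1))\,\ell/(c_*\Delta)$.*

**Sketch of proof.** We assign each hypothesis an explicit potential, which vanishes when its z-score is at most one. Under $H_0$, one observation raises the total potential by at most one in expectation. The potential bounds the large values of the likelihood ratios, integrated against $d\mu/\mu^3$. This gives Theorem 3 and a bound on the mean evidence that any design can collect. A concentration argument turns the latter into Theorem 4.

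**Corollary 5** (Exact minimax detection time). *Let $b\in(0,1]$ and $\Delta/b^2\to0$. Then*

$$\inf\ \sup_G\ \mathbb E_G[T]=(1-\alpha+o(1))\,\frac{\log(b^2/\Delta)}{\sqrt{2\pi e}\;\Delta}.$$

*The infimum is over level-$\alpha$ procedures, and the supremum is over laws on $[0,b]$ of energy $\Delta$. The same formula holds if $G$ is restricted to sparse Gaussian mixtures.*

The factor $1-\alpha$ can be gained by rejecting at random before seeing any data. Apart from this factor, Algorithm 1 is itself asymptotically minimax whenever $b\to0$ and $\log(1/b)=o(\log(1/\Delta))$.

*Remark 1.* The proof of the first bound in Theorem 4 uses the level only up to time $x\ell/\Delta$, so that bound also holds for fixed-budget tests.

## 6 COMPARISONS

**Comparison to SLRT.** A natural way to adapt is to divide the budget among SLRTs tuned to different effects. The loss can be computed in continuous time, where the partial sums form a Brownian motion $W$. The SLRT tuned to the effect $2v$ drops a hypothesis when $W_t\le vt-a$, for some $a>0$. Then $E_0[\tau]=a/v$ and $P_\mu(\tau=\infty)=1-e^{-2a(\mu-v)_+}$, so

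$$\int_0^\infty\operatorname{eff}_\tau(\mu)\frac{d\mu}\mu\le\int_v^\infty\frac{4v(\mu-v)}{\mu^3}\,d\mu=2 .$$

Choosing $(a,v)$ at random produces a weighted average of these efficiency curves. Such mixtures therefore achieve less than half of the optimal area.

**Prescribed sample sizes.** Say that a procedure has *prescribed sample sizes* if it examines the hypotheses one after another and fixes $n_i$ before observing hypothesis $i$. The value of $n_i$ may depend on earlier hypotheses. This class includes e-HC with any predictable schedule $(n_i)$.

**Proposition 6.** *Let $b\le1$ and $\ell=\log(b^2/\Delta)\ge2$. Every level-$\alpha$ procedure with prescribed sample sizes satisfies $\mathbb E_{\Delta,\mu}[T]\ge(1-\alpha)^3\ell^2/(80\Delta)$ for some $\mu\in[\sqrt\Delta,b]$.*

**Finding one signal.** The lower bound also applies to search problems, which have no global null.

**Corollary 7.** *Suppose that a procedure reports a hypothesis when it stops, and that under every sparse Gaussian mixture with $\epsilon<1/2$ it reports a null hypothesis with probability at most $\alpha$. Then Theorem 4 applies to it.*

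*Proof.* Its error probability is at least $(1-\epsilon)^{N+1}\,\mathbb P_0(T\le N)$ for every $N$. Let $\epsilon\to0$ and then $N\to\infty$ to see that it has level $\alpha$. $\square$

The sign of an $N(\mu,1)$ observation is a coin flip with bias $\Phi(\mu)-\frac12\asymp\mu$ for $\mu\le1$. Any coin-search algorithm that is correct for all frequencies and biases thus gives a procedure covered by Corollary 7. Hence the factor $\log(1/\Delta)$ in [13] cannot be removed, even if the ordinary coins are known to be fair.

## 7 CONCLUSION AND FUTURE WORK

For Gaussian observations with bounded nonnegative effects, we have found the first-order minimax cost of detection when sample sizes are chosen sequentially. One inequality supplies the constant, and its extremal rule is to continue while the z-score exceeds one.

The optimality results are asymptotic in $\log(b^2/\Delta)$, and we have not studied finite-sample performance. In particular, the caps and replication sizes in Algorithm 1 were chosen to simplify the proof. The second-order term, the exact constant for non-Gaussian families, and the effect of dependence between hypotheses remain open.

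# APPENDIX

## A NOTATION AND SETUP

Throughout, $\xi$ is standard normal, $W$ is standard Brownian motion, and $c,C$ are positive constants that may depend on $\alpha$.

The *state* of a hypothesis is the pair $(x,n)$ consisting of the sum and the number of its observations so far. Its likelihood ratio for the effect $\mu$ is

$$L_\mu(x,n)=e^{\mu x-\mu^2n/2}.$$

Under any sampling rule, if the states after $N$ observations are $(x_i,n_i)$, the density of $\mathbb P_{\Delta,\mu}$ with respect to $\mathbb P_0$ is

$$\Lambda_\mu=\prod_i\big(1+\epsilon_\mu(L_\mu(x_i,n_i)-1)\big),\qquad\epsilon_\mu=\Delta/\mu^2 .$$

We let sampling continue arbitrarily after $T$. In the lower bounds we label hypotheses in order of first use, so that only $i\le N$ occur. We repeatedly use

$$-\log(1+u)\le-u+u^2\qquad(u\ge-1/2).\tag{1}$$

## B AUXILIARY LEMMAS

Define $B(z)=0$ for $z\le1$, and

$$B(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy\qquad(z>1).$$

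Put $V(x,t)=tB(x/\sqrt t)$ for $t>0$, and $V(0,0)=0$.

**Lemma 8** (Potential).

1. *For every state, $E[V(x+\xi,n+1)]\le V(x,n)+1$.*
2. *There are finite constants $c_A$, for $A\ge e$, with $c_A\to c_*/2$ as $A\to\infty$, such that every state satisfies*
$$\int_0^\infty(L_\mu(x,n)-A)_+\,\frac{d\mu}{\mu^3}\le c_AV(x,n).$$

*Proof.* Substituting $y=z-v/z$ and using dominated convergence gives

$$B(z)\sim2e^{-1/2}e^{z^2/2}z^{-3}\qquad(z\to\infty).\tag{2}$$

On $z>1$, let $F=B''-zB'+2B$. Since $B'''=2e^{(z^2-1)/2}$, we have $F''=B''''-zB'''=0$. At $z=1+$ we have $B=B'=0$ and $B''=B'''=2$, so $F=2$ and $F'=B'''-zB''+B'=0$ there. Hence $F\equiv2$, and off the curve $x=\sqrt t$,

$$(\partial_t+\tfrac12\partial_x^2)V=\mathbf 1\{x>\sqrt t\}\le1 .$$

The function $B$ is $C^1$ with locally Lipschitz derivative, so Itô's formula applies. Started from any point at a positive time, $V(W_t,t)-t$ is a local supermartingale. It is bounded below on bounded time intervals, so it is a supermartingale. This proves part 1 for $n\ge1$.

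By (2), $E[B(\xi)]<\infty$. Comparing times 1 and 2 gives $2E[B(\xi)]\le E[B(\xi)]+1$. Thus $E[B(\xi)]\le1$, which is part 1 for the state $(0,0)$.

Part 2 is trivial at $(0,0)$. For $n\ge1$ put $z=x/\sqrt n$ and $s=\mu\sqrt n$. The integral equals

$$n\int_0^\infty(e^{sz-s^2/2}-A)_+\,s^{-3}\,ds .$$

It vanishes unless $z>\sqrt{2\log A}$, and the integrand vanishes unless $sz>1$. So it is at most $nh(z)$, where

$$h(z)=e^{z^2/2}\int_{1/z}^\infty e^{-(s-z)^2/2}s^{-3}\,ds\sim\sqrt{2\pi}\,e^{z^2/2}z^{-3}.$$

Here the range $s\le z/2$ contributes at most $z^2e^{-z^2/8}$ to the integral, and dominated convergence handles the rest. Take $c_A=\sup\{h(z)/B(z):z\ge\sqrt{2\log A}\}$. By (2), $c_A$ is finite and tends to $\sqrt{2\pi e}/2$. $\square$

By part 1, the total potential minus the number of observations is a supermartingale under $\mathbb P_0$. Hence, for every sampling rule, the states at a bounded stopping time $N$ satisfy

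$$\mathbb E_0\sum_i\int_0^\infty(L_\mu(x_i,n_i)-A)_+\,\frac{d\mu}{\mu^3}\le c_A\,\mathbb E_0[N].\tag{3}$$

Next let $\gamma$ be the standard normal law and $\mathcal H=L^2((1,\infty),\gamma)$. Put $\psi(z)=z^2-1$. Let $f_n\in\mathcal H$ be the density of $P_0(\sigma>n,\,Z_n\in\cdot)$ with respect to $\gamma$.

**Lemma 9** (Law of the survivors). *There is $\kappa\in(0,\infty)$ such that $nf_n\to\kappa\psi$ in $\mathcal H$.*

*Proof.* Embed the walk as $S_n=W_n$, and put $Z_t=W_t/\sqrt t$. In the time variable $\log t$, this is a stationary reversible Ornstein–Uhlenbeck process.

*Step 1: the continuous operator.* For $r>1$, let $M_r$ be the density of $(Z_1,Z_r)$ with respect to $\gamma\otimes\gamma$. Mehler's expansion in orthonormal Hermite polynomials is $M_r=\sum_kr^{-k/2}H_k\otimes H_k$. So $M_r$ lies in $L^2(\gamma\otimes\gamma)$ and is continuous in $r$ in that norm.

For $z,z'>1$, let $\beta(z,z')>0$ be the probability that $Z_t>1$ throughout $[1,2]$, given $Z_1=z$ and $Z_2=z'$. The operator $K$ on $\mathcal H$ with kernel $M_2\beta$ is Hilbert–Schmidt, and it is self-adjoint by reversibility. Optional stopping of $W_t^2-t$ gives $2K\psi=\psi$.

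Jentzsch's theorem [19] states that such an operator, having a strictly positive kernel, has its norm as a simple eigenvalue with a positive eigenfunction, and that all other eigenvalues are strictly smaller in modulus. That eigenfunction is not orthogonal to $\psi>0$, so it is a multiple of $\psi$. Therefore $\|2K\|=1$, and $2K$ has norm $\lambda<1$ on $\psi^\perp$.

*Step 2: the discrete operators.* Put $n'=\lfloor n/2\rfloor$ and $r_n=n/n'$. By the Markov property and scaling, $f_n=K_nf_{n'}$, where $K_n$ has kernel $M_{r_n}\beta_n$. Here $\beta_n(z,z')$ is the probability that a Brownian bridge from $(1,z)$ to $(r_n,z'\sqrt{r_n})$ exceeds $\sqrt t$ at the grid points $t=j/n'$.

After a linear change of time, these bridges can be coupled to converge uniformly, and the mesh of the grid tends to zero. The limiting bridge minus $\sqrt t$ has, by the Cameron–Martin theorem, a law equivalent to that of a Brownian bridge. Its minimum therefore has no atom at zero. It follows that $\beta_n\to\beta$ pointwise, and dominated convergence gives $K_n\to K$ in Hilbert–Schmidt norm. With $g_n=nf_n$, we obtain

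$$\|g_n-2Kg_{n'}\|=o(1)\,\|g_{n'}\|.\tag{4}$$

Iterating gives $\|g_n\|=O(n^{0.1})$. Hence $P_0(\sigma>n)=O(n^{-0.9})$ and $E_0[\sigma^{3/4}]<\infty$.

*Step 3: the component along $\psi$.* Optional stopping gives

$$\langle g_n,\psi\rangle=E_0[S_n^2-n;\,\sigma>n]=E_0[\sigma-S_\sigma^2;\,\sigma\le n].$$

Let $X_j=S_j-S_{j-1}$. On $\{\sigma=j\}$ we have $0\le\sqrt j-S_j\le1+|X_j|$. Therefore

$$|\sigma-S_\sigma^2|\le3\sqrt\sigma\,(1+|X_\sigma|)^2\le3\sigma^{3/4}+3\sum_j\sqrt j\,(1+|X_j|)^2\,\mathbf 1\{(1+|X_j|)^2>j^{1/4}\}.$$

The right side is integrable, so $\langle g_n,\psi\rangle$ converges. The limit is positive, because

$$\langle g_n,\psi\rangle\ge E[W_n^2-n;\ W_t>\sqrt t\text{ on }[1,n]]=E[W_1^2-1;\,W_1>1]=\varphi(1).$$

*Step 4: the orthogonal component.* Let $u_n$ be the norm of the projection of $g_n$ on $\psi^\perp$. By (4) and Step 3, $u_n\le(\lambda+o(1))u_{n'}+o(1)$. Since $\lambda<1$, it follows that $u_n\to0$. $\square$

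Let $\rho(\mu)=P_\mu(\sigma=\infty)$ and $\bar\mu=\mu\wedge1$. For an integer $m\ge1$, let

$$\sigma^{(m)}=\inf\{n\ge1:S_n\le\max(\sqrt n,\,n/\sqrt m)\}.$$

**Lemma 10** (Survival probabilities).

1. *$nP_0(\sigma>n)\to\kappa/c_*$.*
2. *$P_\mu(\sigma>n)\le P_0(\sigma>n)+C(\bar\mu/\sqrt n+\bar\mu^2)$ for all $\mu\ge0$ and $n\ge1$.*
3. *$\rho(\mu)\sim\kappa\mu^2$ as $\mu\to0$, and $\rho(\mu)\asymp\bar\mu^2$ on $(0,\infty)$. Also $P_\mu(\sigma^{(m)}=\infty)\sim\kappa\mu^2$ whenever $\mu\to0$ and $m\mu^2\to\infty$.*
4. *$E_0[\sigma^{(m)}]\sim(\kappa/c_*)\log m$ as $m\to\infty$.*

*Proof.* Part 1 follows from Lemma 9 and $\langle\psi,1\rangle=\varphi(1)$. Put $e_s(z)=e^{sz-s^2/2}$. A change of measure gives, for $y\ge1$,

$$P_\mu(\sigma>n,\,Z_n>y)=\langle f_n,\,e_{\mu\sqrt n}\mathbf 1_{(y,\infty)}\rangle.\tag{5}$$

We have $\|f_n\|\le C/n$, and $\|e_s-1\|^2\le e^{s^2}-1\le2s^2$ for $s\le1$. This proves part 2 when $\mu\sqrt n\le1$. If $\mu\le1<\mu\sqrt n$, then $P_\mu(\sigma>n)\le P_\mu(\sigma>\lfloor\mu^{-2}\rfloor)\le C\mu^2$. The case $\mu>1$ is trivial.

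For part 3, fix $s>2$ and take $n=\lceil s^2/\mu^2\rceil$, so that eventually $n\le m$. By (5) and Lemma 9,

$$\mu^{-2}P_\mu(\sigma>n,\,Z_n>y)\to\kappa s^{-2}E[\psi(s+\xi);\,s+\xi>y]\qquad(\mu\to0).$$

For both $y=1$ and $y=s/2$, the right side tends to $\kappa$ as $s\to\infty$. The choice $y=1$ gives the upper bounds, since $\sigma^{(m)}\le\sigma$.

For the lower bounds, suppose $\sigma>n$ and $Z_n>s/2$. For $j\ge n$, both boundaries lie on or below the line $j/\sqrt n$. The walk $S_j-j/\sqrt n$ starts above $(s/2-1)\sqrt n$ and has drift at least $(s-1)/\sqrt n$. It stays positive forever with probability at least $1-e^{-(s-1)(s-2)}$. Letting $s\to\infty$ proves both equivalences. The estimate $\rho(\mu)\asymp\bar\mu^2$ follows because $\rho$ is nondecreasing and at most one.

For part 4, condition on $\sigma>m$ and $Z_m=z$. For $k\ge2zm$, the probability that $\sigma^{(m)}>m+k$ is at most $P(\sqrt k\,\xi>k/(2\sqrt m))\le e^{-k/(8m)}$. The expected remaining time is thus at most $11zm$. Since $E_0[Z_m;\sigma>m]\le\|f_m\|\le C/m$, we get $E_0[\sigma^{(m)}]=\sum_{n<m}P_0(\sigma>n)+O(1)$. Now apply part 1. $\square$

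## C PROOF OF THE UPPER BOUND (THEOREM 2)

Put $\ell=\log(1/\Delta)$ and $\bar\rho=\inf_i\int\rho\,dG_i$. By Lemma 10, $\bar\rho\asymp\Delta$ in general, and $\bar\rho\sim\kappa\Delta$ when $b\to0$. The claims about $\mathbb E[T]$ therefore follow from the uniform bound

$$\mathbb E[T]\le(1+o(1))\,\frac{\kappa\,\ell}{c_*\,\bar\rho}.\tag{6}$$

Generate all observations in advance. Let $R_i$ be the event that hypothesis $i$ passes both screening and replication, and let

$$D_i=\sigma_i\wedge m_i+m_i\mathbf 1\{\sigma_i>m_i\}$$

be its cost. The pairs $(R_i,D_i)$ are independent. If $I$ is the first index for which $R_i$ occurs, then $T=\sum_{i\le I}D_i$.

**Step 1: the number of hypotheses.** We have $w_i\ge c/(i\log^2(i+2))$ and $q_i\le C/i$. The critical z-value for replication is therefore at most $C\sqrt{\log\log i}$ for large $i$.

Let $i_0=\lceil\ell^{-1/8}/\Delta\rceil$. If $i\ge i_0$ and $\mu^2\ge\ell^{-1/8}\Delta$, then for small $\Delta$,

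$$\mu^2m_i\ge\ell^{-1/4}\sqrt{\log i}\ge c(\log i)^{1/4}.$$

For such $i$ and $\mu$, replication succeeds with probability $1-o(1)$, uniformly. Screening succeeds with probability at least $\rho(\mu)$. Smaller effects contribute at most $C\ell^{-1/8}\Delta=o(\bar\rho)$ to $\int\rho\,dG_i$. Hence $\mathbb P(R_i)\ge(1-o(1))\bar\rho$ for all $i\ge i_0$.

It follows that $I$ is stochastically dominated by $I'=i_0+\mathrm{Geometric}((1-o(1))\bar\rho)$. The variable $\bar\rho I'$ has mean tending to one and bounded moments of every order.

**Step 2: the cost per hypothesis.** Parts 1 and 2 of Lemma 10, with $\int\bar\mu\,dG_i\le\sqrt\Delta$, give for every $\eta>0$

$$\mathbb E[D_i]\le d(i):=(\kappa/c_*+\eta)\log(i+2)+C_\eta+C\Delta m_i .$$

The function $d$ is increasing, and $D_i$ is independent of $\{I\ge i\}$. Therefore

$$\mathbb E[T]\le\mathbb E[I'd(I')]\le(\kappa/c_*+\eta+o(1))\,\ell/\bar\rho+O(\sqrt\ell/\bar\rho).$$

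Since $\eta$ is arbitrary, this proves (6).

**Step 3: the tail.** Let $b\to0$, fix $0<x'<x$, and put $k=\lfloor c_*x'/(\kappa\Delta)\rfloor$. Step 1 gives $\limsup\mathbb P(I>k)\le e^{-c_*x'}$. By Step 2, $\sum_{i\le k}D_i$ has mean at most $(x'+o(1))\ell/\Delta$. Since $D_i\le2m_k$, its variance is $O(\ell^{3/2}/\Delta^2)$. By Chebyshev's inequality it exceeds $x\ell/\Delta$ with probability $o(1)$. Let $x'\uparrow x$. $\square$

## D PROOF OF THE AREA INEQUALITY (THEOREM 3)

For all $n$ and $A\ge e$,

$$P_\mu(\tau=\infty)\le E_0[L_\mu(S_n,n);\,\tau>n]\le E_0\big[(L_\mu(S_{\tau\wedge n},\tau\wedge n)-A)_+\big]+A\,P_0(\tau>n).$$

The last term tends to zero as $n\to\infty$. Fatou's lemma and (3) give

$$\int_0^\infty P_\mu(\tau=\infty)\,\frac{d\mu}{\mu^3}\le c_AE_0[\tau].$$

Multiply by $2/E_0[\tau]$ and let $A\to\infty$.

For sharpness take $\tau=\sigma^{(m)}$. By parts 3 and 4 of Lemma 10, its efficiency is $(2c_*+o(1))/\log m$, uniformly for $m^{-1/2}\log m\le\mu\le1/\log m$. This interval has logarithmic length $(\frac12+o(1))\log m$, so the area tends to $c_*$. $\square$

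## E PROOF OF THE LOWER BOUND (THEOREM 4)

Put $a=\sqrt{\ell\Delta}$, $J=\log(b/a)\sim\ell/2$ and $N=\lfloor x\ell/\Delta\rfloor$. Then $\nu(d\mu)=d\mu/(J\mu)$ on $[a,b]$, and $\epsilon_\mu\le1/\ell\le1/2$ there. Fix $A\ge e$. In terms of the states at time $N$, define

$$Y_\mu=-\sum_i\log\big(1+\epsilon_\mu(L_\mu(x_i,n_i)\wedge A-1)\big),\qquad Y=\int Y_\mu\,\nu(d\mu).$$

These variables are bounded, and $\Lambda_\mu\ge e^{-Y_\mu}$.

**Step 1: the mean of $Y$.** The function $L-1-\log L$ vanishes with its derivative at $L=1$. Its second derivative is at least $A^{-2}$ on $(0,A]$, and it increases beyond $A$. Hence $(L\wedge A-1)^2\le2A^2(L-1-\log L)$. With (1), this gives

$$-\log(1+\epsilon(L\wedge A-1))\le-\epsilon(L-1)+\epsilon(L-A)_++2A^2\epsilon^2(L-1-\log L).$$

Under every sampling rule,

$$\mathbb E_0\sum_i(L_\mu(x_i,n_i)-1)=0,\qquad\mathbb E_0\sum_i\log L_\mu(x_i,n_i)=-\mu^2N/2 .$$

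Sum over $i$, integrate against $\nu$, and use (3). For every sampling rule we obtain

$$\mathbb E_0[Y]\le\frac{\Delta N}{J}\,c_A+\frac{A^2N}{J}\int_a^\infty\frac{\Delta^2}{\mu^3}\,d\mu=\frac{\Delta N}{J}\Big(c_A+\frac{A^2}{2\ell}\Big)=2xc_A+o(1).\tag{7}$$

**Step 2: concentration.** As a function of the states, $Y$ is Lipschitz in each $x_i$ with constant at most

$$\int2A\epsilon_\mu\mu\,\nu(d\mu)\le\frac{2A\Delta}{Ja}=:\omega .$$

Note that $N\omega^2\le4A^2x/J^2\to0$.

Define functions of the states by backward induction. Let $U_N=Y$. Let $U_t$ be the maximum, over $i\le N$, of the expectation of $U_{t+1}$ after $(x_i,n_i)$ is replaced by $(x_i+\xi,n_i+1)$. Averages and maxima preserve the Lipschitz constant, so every $U_t$ is $\omega$-Lipschitz in each $x_i$. The initial value $U_0$ equals $\mathbb E_0[Y]$ under the maximizing rule, so it obeys the bound (7).

Now evaluate $U_t$ along the given procedure under $\mathbb P_0$. Given the past, $U_{t+1}$ has mean at most $U_t$. Its conditional variance is at most $\omega^2$, because it is an $\omega$-Lipschitz function of a standard normal variable. Thus $Y-U_0$ is bounded above by a mean-zero martingale of variance at most $N\omega^2$. By Chebyshev's inequality, for every $\eta>0$,

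$$\mathbb P_0(Y>2xc_A+\eta)\to0 .$$

**Step 3: change of measure.** The event $\mathcal E=\{T>N,\ Y\le2xc_A+\eta\}$ has null probability at least $1-\alpha-o(1)$. By Jensen's inequality,

$$\log\mathbb P_{\Delta,\mu}(T>N)\ge\log\mathbb E_0[e^{-Y_\mu};\mathcal E]\ge\log\mathbb P_0(\mathcal E)-\mathbb E_0[Y_\mu\mid\mathcal E].$$

Integrating against $\nu$ gives

$$\int\log\mathbb P_{\Delta,\mu}(T>N)\,\nu(d\mu)\ge\log(1-\alpha-o(1))-2xc_A-\eta .$$

Take the lower limit, and then let $\eta\to0$ and $A\to\infty$. This proves the first claim.

By Jensen's inequality again, $\liminf\int\mathbb P_{\Delta,\mu}(T>x\ell/\Delta)\,\nu(d\mu)\ge(1-\alpha)e^{-c_*x}$. Integrating over $x>0$ with Fatou's lemma proves the second claim. $\square$

## F PROOF OF THE MINIMAX FORMULA (COROLLARY 5)

The lower bound is Theorem 4, which uses only sparse Gaussian mixtures.

For the upper bound, group the observations of each hypothesis into normalized batches of size $r=\lfloor b^{-2}\rfloor$. The effects then lie in $[0,1]$, the energy becomes $r\Delta\asymp\Delta/b^2$, and each batch costs $r$ observations. It therefore suffices to treat $b=1$.

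Put $\ell=\log(1/\Delta)$. Fix $\eta\in(0,\alpha/2)$, and choose $b_0\in(0,1)$ with $\rho(\mu)\ge(1-\eta)\kappa\mu^2$ for $\mu\le b_0$. Use three stages.

1. Reject at once with probability $\alpha-2\eta$.
2. Examine $k=\lceil\sqrt\ell/\Delta\rceil$ hypotheses. Sample each while $S_n>b_0n/2$, for at most $n_0=\lceil\ell^2\rceil$ observations. Reject if one of them stays above this line through time $n_0$.
3. Run Algorithm 1 at level $\eta$ on fresh hypotheses.

Under $H_0$, stage 2 rejects with probability at most $ke^{-b_0^2n_0/8}\to0$. The procedure thus has level $\alpha$ for small $\Delta$.

In stage 2, an effect of at most $b_0/4$ has expected cost at most $\sum_{n\ge0}e^{-b_0^2n/32}$. Larger effects have probability at most $16\Delta/b_0^2$ and cost at most $n_0$. So the expected cost of stage 2 is $O(k)=o(\ell/\Delta)$.

Suppose first that $G((b_0,1])\ge\eta\Delta$. An effect above $b_0$ passes stage 2 with probability bounded away from zero. Stage 3 is then reached with probability $o(1)$, and Theorem 2 gives $\mathbb E_G[T]=o(\ell/\Delta)$.

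Otherwise $\int\rho\,dG\ge(1-\eta)^2\kappa\Delta$, and (6) gives

$$\mathbb E_G[T]\le\Big(\frac{1-\alpha+2\eta}{(1-\eta)^2}+o(1)\Big)\frac{\ell}{c_*\Delta}.$$

Both bounds are uniform in $G$. Let $\eta\to0$. $\square$

## G PROOF FOR PRESCRIBED SAMPLE SIZES (PROPOSITION 6)

Let $a=be^{-\ell/4}$. For $\mu\in[a,b]$ we have $\epsilon_\mu\le e^{-\ell/2}\le1/2$. A hypothesis with prescribed size $n$ contributes the Kullback–Leibler divergence

$$k_n(\mu)=E_0\big[-\log(1+\epsilon_\mu(L_\mu(S_n,n)-1))\big]\le\min\{2\epsilon_\mu,\ \epsilon_\mu^2(e^{n\mu^2}-1)\},$$

where the second bound uses (1). When $n\mu^2\le\ell/4$, the second bound is at most $\Delta n\epsilon_\mu e^{\ell/4}$. Using the first bound elsewhere,

$$\int_a^bk_n(\mu)\,\frac{d\mu}\mu\le\frac{\Delta n\,e^{-\ell/4}}2+\frac{4\Delta n}\ell\le\frac{5\Delta n}\ell .$$

Truncate the procedure after $N$ observations. The truncated sizes $n_i$ are still prescribed, and they sum to $N$. By the chain rule, the divergence of $\mathbb P_0$ from $\mathbb P_{\Delta,\mu}$ on these observations is $\mathbb E_0\sum_ik_{n_i}(\mu)$. Since $\log(b/a)=\ell/4$, it is at most $20\Delta N/\ell^2$ for some $\mu\in[a,b]$.

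Take $N=\lfloor(1-\alpha)^2\ell^2/(40\Delta)\rfloor$. Pinsker's inequality gives $\mathbb P_{\Delta,\mu}(T>N)\ge(1-\alpha)/2$. Hence

$$\mathbb E_{\Delta,\mu}[T]\ge\frac{(N+1)(1-\alpha)}2\ge\frac{(1-\alpha)^3\ell^2}{80\Delta}.\qquad\square$$
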